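\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\hM}{\hat M}
\newcommand{\hV}{\hat V}
\newcommand{\hB}{\hat B}
\newcommand{\hg}{\hat g}
\newcommand{\hgamma}{\hat\gamma}
\newcommand{\dr}{\mathscr D_R}
\newcommand{\Oh}{\mathcal O}
\newcommand{\Lie}{\mathrm{Lie}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Knotted tracks of a rolling surface]{Knotted tracks of a surface rolling against a $3$-dimensional Riemannian manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article, we ask which knots can be drawn in a Riemannian $3$-manifold $\hM$ by the contact point of a surface $M$ that rolls periodically against it, without slipping or spinning. Such a curve, called a track, has zero torsion, so small tracks are unknotted when $\hM$ has constant curvature. We show that in any ball on which the curvature is not constant, every surface realizes every framed knot type by a track of positive curvature. Every unframed type is also realized there by arbitrarily short tracks whose total curvature tends to Milnor's lower bound. When the rolling distribution is bracket generating, which holds for a generic metric on $\hM$, every knot in $\hM$ is a uniform limit of tracks isotopic to it.
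\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This article is about the curves drawn by an oriented surface $(M,g)$ as it rolls, without slipping or spinning, against an oriented Riemannian manifold $(\hM,\hg)$ of dimension $3$. Rolling between manifolds of unequal dimensions was set up as a control system by Mortada, Kokkonen and Chitour \cite{MKC}. A state consists of a point of each manifold and a linear isometric embedding of the first tangent space into the second. The states form an $8$-dimensional manifold $Q$, and the admissible motions are the curves tangent to a rank $2$ distribution $\dr$. Mortada, Chitour, Kokkonen and Wehbe \cite{MCKW} examined the orbits of this distribution. They showed that a non-open orbit has dimension $2$, $5$, $6$ or $7$, and related several such orbits to totally geodesic surfaces and warped products.

Controllability concerns the end points of a motion. We look instead at the whole path of the contact point in $\hM$, which we call the \emph{track}. Between manifolds of equal dimension, every short curve is a track. In the present dimensions the normal to the contact plane is parallel along the track, and this forces the torsion of the track to vanish (compare \cite{GG}). In $\R^3$ a track is therefore a plane curve. We are led to the following question, which we have not found in the literature.
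\begin{center}
\emph{Can the track of a periodic rolling motion be knotted, and which knots occur?}
\end{center}

Two groups of earlier results are close to this question. The first concerns curves in $\R^3$. Every knot type contains a curve of constant curvature (see Ghomi \cite{Gh}), and Ghomi and Raffaelli \cite{GR} proved that it contains a curve of constant torsion. For a nontrivial knot the constant is necessarily nonzero. These proofs use $C^1$-small perturbations, which are not available here, because a $C^1$-limit of tracks still carries a parallel normal field.

The second group concerns curves tangent to a distribution. Every knot in a contact $3$-manifold is a uniform limit of isotopic Legendrian knots \cite{Ge}. Embedded horizontal curves were classified by Casals and del Pino \cite{CP} for Engel structures. Regular ones were classified by Mart\'inez-Aguinaga and del Pino \cite{MP} for bracket generating distributions of constant growth in dimension at least $4$. When it applies to rolling, the latter theorem gives curves embedded in $Q$, but it does not control the knot type of their projections to $\hM$.

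We answer the local question completely. If $\hM$ has constant curvature, small closed embedded tracks are unknots with zero framing. In every ball where the curvature is not constant, all framed knot types occur, whatever the surface $M$, and the track can be given positive curvature. No controllability is assumed. It follows that constant curvature is characterized by the absence of small nontrivial knots of zero torsion. If the framing and the sign of the curvature are left free, the track can be arbitrarily short, with total curvature arbitrarily close to $2\pi$ times the bridge number.

Globally, we prove that if $\dr$ is bracket generating, then every knot in $\hM$ is a uniform limit of tracks isotopic to it, with any prescribed framing. The hypothesis holds for completely controllable analytic pairs and, for each $M$, for a generic metric on $\hM$. It cannot be replaced by non-constancy of the curvature, even when $\hM$ is closed.

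The main difficulty is that an approximating track is very long, so its knot type is not determined by the curve it approximates. We build it from many thin \emph{fingers}, each of which goes out along an arc and comes back. The fingers are spread over different half-planes around the knot so that they bound disjoint triangles, in a way reminiscent of arc presentations \cite{Cr}. We leave open whether two tracks of the same framed type can be deformed into each other through embedded tracks when there is no homotopical obstruction.

Section~\ref{s:not} fixes the notation, and Section~\ref{s:roll} describes the rolling system and its Lie brackets. The main result, Theorem~\ref{main}, is stated in Section~\ref{s:main} and proved in Sections~\ref{s:const}--\ref{s:gen}. The Appendix contains two computational lemmas.

\section{Notations}\label{s:not}

Manifolds and metrics are smooth and need not be complete. A \emph{ball} in $\hM$ is an open subset diffeomorphic to $\R^3$.

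For a rank $2$ distribution $\Delta$ on a manifold $N$, let $\Lie_q(\Delta)$ be the space of values at $q$ of the Lie algebra generated by its sections. We call $\Delta$ \emph{bracket generating} if $\Lie_q(\Delta)=T_qN$ for all $q$.

In a local frame $W_1,W_2$, a curve tangent to $\Delta$ solves $\dot q=u_1W_1+u_2W_2$. Its end point depends smoothly on the initial point and on the control $u\in L^1$. The curve is \emph{regular} if the derivative of the end point with respect to $u$ is onto. A covector $\eta(t)$ carried along the curve by the flow of this equation satisfies
\begin{equation}\label{adj}
\frac{d}{dt}\eta(W)=u_1\,\eta([W_1,W])+u_2\,\eta([W_2,W])
\end{equation}
for every vector field $W$. The curve is regular if and only if no such nonzero covector annihilates $\Delta$ for all $t$; see \cite[Chapter 5]{Mo}. Regularity does not depend on the frame or the parametrization. It is stable under small perturbations, and it holds as soon as some subarc is regular. We call a \emph{closed} curve regular if it contains two disjoint regular subarcs. It is then a regular path from any starting point.

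A \emph{knot} is an embedded closed curve. Knots in the main statements are smooth. In the proofs we also allow piecewise smooth knots without cusps, meaning that the one-sided velocities are nonzero and never point in opposite directions. A \emph{framing} is a nowhere tangent vector field along the knot, up to homotopy. Two framings differ by an integer. We use two elementary facts.
\begin{itemize}
\item[(K1)] If a piecewise smooth embedded triangle meets a knot exactly in one side, then replacing that side by the other two is an isotopy supported near the triangle.
\item[(K2)] Let closed curves $\hgamma_n$ of bounded speed converge uniformly to a knot $\hgamma$. Suppose that, near each parameter value, some smooth function has derivative bounded below by a positive constant along $\hgamma$ and along all $\hgamma_n$ with $n$ large. Then, for large $n$, the geodesic interpolation from $\hgamma$ to $\hgamma_n$ is an isotopy of knots.
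\end{itemize}

\section{Rolling Motions and Their Tracks}\label{s:roll}

\subsection{States, Rolling Curves and Tracks}

Following \cite{MKC,MCKW}, let $Q$ be the manifold of triples $q=(m,\hat m;A)$, where $A:T_mM\to T_{\hat m}\hM$ is a linear isometric embedding. Write $\pi(q)=\hat m$. Let $Z=Z_q$ be the positive unit normal of the oriented plane $A(T_mM)$, and define the $1$-form
\[
\alpha=\hg(Z,\pi_*\,\cdot\,)
\]
on $Q$. A curve $q(t)=(\gamma(t),\hgamma(t);A(t))$ is a \emph{rolling curve} if $A\dot\gamma=\dot\hgamma$ and $A$ maps parallel fields along $\gamma$ to parallel fields along $\hgamma$. The rolling curves are the curves tangent to a rank $2$ distribution $\dr$. The projection $\pi_*$ identifies $\dr|_q$ with $Z_q^\perp$, so $\dr$ carries a metric and an orientation.

\begin{definition}
The \emph{track} of a rolling curve is $\hgamma=\pi\circ q$, framed by $Z$. A \emph{periodic rolling} is a smooth closed rolling curve with nowhere vanishing velocity. It is \emph{positive} if the signed geodesic curvature $\kappa$ of $\gamma$ is everywhere positive.
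\end{definition}

Along a rolling curve $Z$ is parallel, and at unit speed $\hat\nabla_{\dot\hgamma}\dot\hgamma=\kappa\,Z\times\dot\hgamma$. The track of a positive rolling is thus a Frenet curve with curvature $\kappa$, binormal $Z$ and zero torsion. Note that periodicity requires the whole state to return, including the contact point on $M$.

\subsection{Lie Brackets}

As in \cite{Gr}, we compute on the product $P$ of the bundles of positive orthonormal frames of $M$ and $\hM$. A frame of $M$ and a frame $(e_1,e_2,e_3)$ of $\hM$ define the state that maps the first frame to $(e_1,e_2)$. Thus $P\to Q$ is a circle bundle, and $Z=e_3$.

Let $B_1,B_2$ and $\hB_1,\hB_2,\hB_3$ be the standard horizontal fields of the two factors. Let $R_0$ generate the rotations of the first frame, and let $R_i$ generate the rotations of the second frame about $e_i$. Denote by $K$ the curvature of $M$, and put
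\[
G=\tfrac12\,\mathrm{scal}_{\hg}\;\hg-\mathrm{Ric}_{\hg},\qquad G_{ij}=G(e_i,e_j).
\]
For a unit vector $e$, the number $G(e,e)$ is the sectional curvature of $e^\perp$. With summation over repeated indices, the structure equations are
\begin{equation}\label{str}
\begin{gathered}
{[R_0,B_1]}=B_2,\qquad [R_0,B_2]=-B_1,\qquad [B_1,B_2]=KR_0,\\
[R_i,R_j]=\epsilon_{ijk}R_k,\qquad [R_i,\hB_j]=\epsilon_{ijk}\hB_k,\qquad
[\hB_i,\hB_j]=\epsilon_{ijk}G_{kl}R_l.
\end{gathered}
\end{equation}
The preimage of $\dr$ in $TP$ is spanned by
\[
L_1=B_1+\hB_1,\qquad L_2=B_2+\hB_2,\qquad J=R_0+R_3,
\]
and $\alpha$ is the coefficient of $\hB_3$. From \eqref{str} we get
\begin{equation}\label{br}
\begin{gathered}
{[L_1,L_2]}=KR_0+G_{3l}R_l,\\
\alpha([L_1,[L_1,L_2]])=G_{32},\qquad \alpha([L_2,[L_1,L_2]])=-G_{31}.
\end{gathered}
\end{equation}
In particular $\alpha$ annihilates $\dr+[\dr,\dr]$, so that $\alpha([W,[X,Y]])$ is tensorial in the sections $W,X,Y$ of $\dr$. Explicitly,
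\begin{equation}\label{Pi}
\alpha([W,[X,Y]])=\det(X,Y)\,\Pi(W),\qquad \Pi(W):=G(Z,Z\times\pi_*W).
\end{equation}
The linear form $\Pi$ on $\dr$ vanishes exactly when $Z$ is an eigenvector of the Ricci tensor. Up to order and sign, its components are the functions $\Pi_X,\Pi_Y$ of \cite{MCKW}.

\section{Knot Types of Periodic Tracks}\label{s:main}

\subsection{Preliminaries}

\begin{definition}
A \emph{spatial orbit} is an immersed submanifold $\Oh\subset Q$ such that $T_q\Oh=\Lie_q(\dr)$ for all $q\in\Oh$ and $\pi|_{\Oh}$ is a submersion.
\end{definition}

A spatial orbit need not be maximal or open in $Q$. If $\dr$ is bracket generating, then $Q$ itself is one.

\begin{proposition}\label{spatial}
\begin{itemize}
\item[(a)] Let $\hV\subset\hM$ be a ball on which the sectional curvature is not constant, and let $V\subset M$ be open and nonempty. Then there is a nonempty spatial orbit over $V\times\hV$.
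\item[(b)] The set $\{\Pi\ne0\}$ is open and dense in every spatial orbit.
\end{itemize}
\end{proposition}

\begin{proof}
(a) By Schur's lemma, $G$ fails to be a multiple of $\hg$ at some point of $\hV$. Hence the states over $V\times\hV$ with $\Pi\neq0$ form a nonempty open set. On the open subset where its dimension is largest, $\Lie(\dr)$ is an involutive distribution. Let $\Oh$ be a leaf. Then $\pi_*T_q\Oh$ contains $Z^\perp$ and, by \eqref{Pi}, a vector outside $Z^\perp$.

(b) Let $\mathcal H\subset TP$ be spanned by $B_1,B_2,R_0,\hB_1,\hB_2,R_3$. By \eqref{str}, the bracket of two sections of $\mathcal H$ lies in $\mathcal H$ at every point where $\Pi=0$. Suppose that $\Pi$ vanishes on a nonempty open subset of $\Oh$, with preimage $U\subset P$. The vector fields on $U$ with values in $\mathcal H$ then form a Lie algebra containing $L_1,L_2,J$. Thus $TU\subset\mathcal H\subset\ker\alpha$, which is impossible because $\pi|_{\Oh}$ is a submersion.
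\end{proof}

We regard local coordinates $(x,y,z)$ on $\hM$ as functions on $\Oh$. They are \emph{adapted} where $dx$ and $dy$ are independent on $\dr$. There we denote by $X,Y$ the frame of $\dr$ dual to $dx,dy$. The rolling curves are then the \emph{lifts} of plane curves $(x(t),y(t))$, that is, the solutions of $\dot q=\dot xX+\dot yY$.

Fix the initial state and vary the plane curve by $(\delta x,\delta y)$, vanishing at both ends. Let $\eta$ be a covector at the final state, carried back along the curve. Integration by parts and \eqref{adj} show that the displacement $\delta q$ of the final state satisfies
\begin{equation}\label{var}
\begin{split}
\eta(\delta q)&=\int\big(\delta\dot x\,\eta(X)+\delta\dot y\,\eta(Y)\big)\,dt\\
&=\int(\delta x\,\dot y-\delta y\,\dot x)\,\eta([X,Y])\,dt .
\end{split}
\end{equation}

\subsection{Main Results}

\begin{theorem}\label{main}
Let $(M,g)$ be a Riemannian surface and $(\hM,\hg)$ a Riemannian $3$-manifold, both connected and oriented.
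\begin{itemize}
\item[(i)] Suppose that $\hM$ has constant curvature near a point. Then this point lies in a ball in which every closed embedded track is an unknot with zero framing.

\item[(ii)] Suppose that $\Oh$ is a spatial orbit and that $q:S^1\to\Oh$ is a smooth loop whose projection $\pi\circ q$ is a knot. Choose any framing and any neighbourhood of this knot. Then $q$ is a uniform limit of positive periodic rollings in $\Oh$ whose tracks are isotopic to $\pi\circ q$, as framed knots, within that neighbourhood.

\item[(iii)] Suppose that the sectional curvature is not constant on a ball $\hV\subset\hM$. Let $V\subset M$ be open and nonempty, and let $\mathcal K$ be a knot in $\hV$ with bridge number $b$. Then
\begin{enumerate}
\item with any framing, $\mathcal K$ is isotopic in $\hV$ to the track of a positive periodic rolling over $V\times\hV$;
\item for every $\eps>0$, the unframed knot $\mathcal K$ is isotopic in $\hV$ to the track of a periodic rolling over $V\times\hV$, not necessarily positive, with
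\[
\int ds<\eps,\qquad \int|\kappa|\,ds<2\pi b+\eps .
\]
\end{enumerate}

\item[(iv)] The distribution $\dr$ is bracket generating in each of the following cases:
\begin{enumerate}
\item both manifolds and metrics are real analytic, and any two states are joined by a rolling curve;
\item $\hg$ belongs to a set of metrics on $\hM$, depending on $(M,g)$, which is residual in the Whitney $C^\infty$ topology.
\end{enumerate}
Whenever $\dr$ is bracket generating, item \emph{(ii)} applies to every knot in $\hM$, with $\Oh=Q$.
\end{itemize}
\end{theorem}

Item (i) is classical in substance and is recalled in Section~\ref{s:const}. Item (ii) occupies Subsections~\ref{ss:fing}--\ref{ss:smooth}, its central step being Proposition~\ref{brush}. Item (iii) is proved in Subsection~\ref{ss:short} and item (iv) in Section~\ref{s:gen}. Forgetting the surface, we obtain a statement about curves in $\hM$ alone.

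\begin{corollary}\label{frenet}
Call a knot in $\hM$ \emph{torsion-free} if its curvature is positive and its torsion vanishes identically.
\begin{itemize}
\item[(a)] The manifold $\hM$ has constant curvature if and only if every point lies in a ball in which all torsion-free knots are trivial.
\item[(b)] A ball on which the curvature is not constant contains torsion-free knots of every type and every self-linking number.
\item[(c)] For a residual set of metrics on $\hM$, every knot is a uniform limit of torsion-free knots isotopic to it.
\end{itemize}
\end{corollary}

\section{Case of Constant Curvature}\label{s:const}

Identify a small convex geodesic ball of $\hM$ with a ball in $\R^3$, in a round sphere of $\R^4$, or in a hyperboloid of $\R^{3,1}$. Let $Z$ be a parallel unit normal field along a curve $\hgamma$ in this ball. The ambient derivative of $Z$ is proportional to $\hg(Z,\dot\hgamma)=0$, so $Z$ is a constant ambient vector. Hence $\langle Z,\hgamma\rangle$ is constant, and $\hgamma$ lies in a totally geodesic disc with normal $Z$. If $\hgamma$ is a knot, it bounds a subdisc, and its push-off along $Z$ misses that subdisc.

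This proves Theorem~\ref{main}(i). Applied to the binormal of a torsion-free knot, it also gives the direct implication in Corollary~\ref{frenet}(a). The rest of the corollary follows from items (ii)--(iv) and Schur's lemma.

\section{Case of a Spatial Orbit}\label{s:spatial}

In this section all curves lie in a spatial orbit $\Oh$, and regularity refers to $\Oh$.

\subsection{Fingers}\label{ss:fing}

In adapted coordinates put $\mathcal N=\ker dx\cap\ker dy\subset T\Oh$. The flows of $X$ and $Y$ preserve $dx$ and $dy$, and hence $\mathcal N$. Since $\pi|_{\Oh}$ is a submersion, $dz$ does not vanish on $\mathcal N$.

\begin{lemma}\label{graph}
Suppose that a lift of a graph $y=\phi(x)$ over a compact interval $I$ is regular. Then variations of $\phi$ supported in the interior of $I$ displace the final state in every direction of $\mathcal N$.
\end{lemma}

\begin{proof}
Let $\eta$ annihilate these displacements. By \eqref{var}, $\eta([X,Y])=0$ along the curve. By \eqref{adj}, $\eta(X)$ and $\eta(Y)$ are then constant. So $\eta-\eta(X)dx-\eta(Y)dy$ is carried by the flow and annihilates $\dr$. It vanishes by regularity.
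\end{proof}

A \emph{core} is a lift of a graph over $[x_0,x_1]$ that is regular over each of three disjoint compact intervals $I_1<I_2<I_3$ in $(x_0,x_1)$. Lemma~\ref{univ} provides cores whose graphs differ from a constant by three small bumps. The next lemma joins two nearby states by going out along a core and coming back.

\begin{lemma}\label{finger}
Let $c$ be a core over the graph of $\phi$, and let $v\in T_{c(x_0)}\Oh$ satisfy $dx(v)=0$ and $\pi_*v\neq0$. There is a constant $C$ with the following property.

Let $\delta>0$ be small enough, and let $q_-,q_+$ be states with $x=x_0$. Assume that $q_-$ is close enough to $c(x_0)$ and that $(q_+-q_-)/\delta$, computed in a fixed chart, is close enough to $v$. Let $c_-$ be the lift from $q_-$ of the graph of $\phi_-=\phi+y(q_-)-\phi(x_0)$. Then there is a function $\phi_+$ whose graph has a lift $c_+$ from $q_+$ such that
\begin{itemize}
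\item[(a)] $\|\phi_+-\phi_-\|_{C^2}\le C\delta$ and $|z(c_+(x))-z(c_-(x))|\le C\delta$;
\item[(b)] $c_+(x_1)=c_-(x_1)$ and $\phi_+'(x_1)\ne\phi_-'(x_1)$;
\item[(c)] $\pi(c_+(x))\neq\pi(c_-(x))$ for $x_0\le x<x_1$.
\end{itemize}
\end{lemma}

\begin{proof}
We first solve the linearized problem. For a smooth function $\psi$ with $\psi(x_0)=dy(v)$, let $V_\psi(x)$ be the first-order displacement of $c(x)$ when the initial state is displaced by $v$ and the graph by $\psi$. Thus $dx(V_\psi)=0$ and $dy(V_\psi)=\psi$. We claim that $\psi$ can be chosen with a simple zero at $x_1$ and with
\begin{equation}\label{lin}
V_\psi(x_1)=0,\qquad \pi_*V_\psi(x)\ne0\quad\text{for }x_0\le x<x_1 .
\end{equation}

Start from a function $\psi$ with a simple zero at $x_1$ and no zero in $(x_0,x_1)$. Then $V_\psi(x_1)\in\mathcal N$. By Lemma~\ref{graph}, a modification of $\psi$ inside $I_2$ makes this vector zero. The second condition in \eqref{lin} can now fail only on $I_2$.

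Let $\mathcal F$ be the vector space of those $\chi\in C_c^\infty(x_0,x_1)$ for which $V_{\psi+\chi}(x_1)=0$. For each $x\in I_2$, the affine map
\[
\mathcal F\to\R^2,\qquad \chi\mapsto(dy,dz)\big(V_{\psi+\chi}(x)\big)
\]
is onto. Indeed, $\chi(x)$ may be chosen freely, the $dz$-component is then adjusted inside $I_1$, and the condition at $x_1$ is restored inside $I_3$. By compactness, all these maps remain onto on a single finite-dimensional subspace $\mathcal F_0$. The pairs $(x,\chi)\in I_2\times\mathcal F_0$ at which they vanish lie in a manifold of dimension $\dim\mathcal F_0-1$. So almost every $\chi\in\mathcal F_0$ belongs to no such pair. If $\chi$ is also small, then $\psi+\chi$ has no new zero outside $I_2$. This proves the claim.

We turn to the nonlinear problem. Choose $\chi_1,\dots,\chi_d$ supported in $I_2$ whose displacements of the final state form a basis of $\mathcal N$. Choose $\chi_0$ equal to $1$ at $x_0$ and to $0$ near $x_1$. Near both ends of $c$, use charts of $\Oh$ having $x$ and $y$ as their first coordinates. Write $q_+=q_-+\delta v'$, and set
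\[
\phi_+=\phi_-+\delta\Big(\psi+dy(v'-v)\,\chi_0+\sum_{i=1}^da_i\chi_i\Big).
\]
The quotient $(c_+(x_1)-c_-(x_1))/\delta$ has zero $x$- and $y$-components. As a function of $(\delta,q_-,v',a)$ it extends smoothly to $\delta=0$. It vanishes at $(0,c(x_0),v,0)$, where its derivative in $a$ is invertible. The implicit function theorem gives a small $a$ for which $c_+(x_1)=c_-(x_1)$.

Property (a) follows from smooth dependence. Near $x_1$ we have $\phi_+-\phi_-=\delta\psi$, which gives the rest of (b), and also (c) near $x_1$. Elsewhere (c) follows from \eqref{lin}, since $(\pi c_+-\pi c_-)/\delta$ is uniformly close to $\pi_*V_\psi$.
\end{proof}

We call $c_-$ followed by the reverse of $c_+$ a \emph{finger}. The coordinate segments from $\pi(c_-(x))$ to $\pi(c_+(x))$ lie in distinct planes $x=\mathrm{const}$. By (b) and (c) they fill an embedded, possibly twisted, triangle. Its base joins $\pi(q_-)$ to $\pi(q_+)$, and its other two sides form the track of the finger.

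\subsection{Replacement of Transverse Arcs}\label{ss:brush}

\begin{proposition}\label{brush}
Consider a piecewise smooth loop in $\Oh$ that projects to a knot. Let $q:[0,1]\to\Oh$ be a smooth proper subarc on which $\alpha(\dot q)\neq0$. This arc can be replaced by a piecewise smooth rolling curve that has the same end points, contains a core, and is arbitrarily uniformly close to $q$. The new loop projects to a knot, obtained from the old one by an isotopy supported arbitrarily near $\pi(q([0,1]))$.
\end{proposition}

\begin{proof}
\emph{Coordinates.} Choose tubular coordinates $(\xi_1,\xi_2,z)$ in which $\pi(q(s))=(0,0,s)$. They are adapted near $q([0,1])$ because $\alpha(\dot q)\ne0$. There is a constant $C_0$ such that the following holds for all small $\ell>0$. Every curve in the $\xi$-plane that starts at the origin and has length at most $2\ell$ lifts from each $q(s)$. Along the lift, $z$ changes by at most $C_0$ times the length. By Gronwall's inequality, the final height satisfies
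\begin{equation}\label{mono}
\partial z/\partial s\ge\tfrac12 .
\end{equation}

Let $(\rho,\vartheta)$ be polar coordinates in the $\xi$-plane, and consider the wedge
\[
\mathcal W=\{\rho\le\ell,\ |\vartheta|\le3\theta_1,\ -3C_0\rho\le z\le1+3C_0\rho\}.
\]
At each end of the arc, the rest of the knot leaves in a direction that either has a nonzero $\xi$-component or, since there is no cusp, points along the axis away from the arc. After rotating the coordinates and taking $\theta_1>0$ small, neither direction lies in the tangent cone of $\mathcal W$. Fix $\ell$ so small that the knot meets $\mathcal W$ only in the arc.

\emph{Fingers.} Off the axis, use the adapted coordinates $(x,y,z)=(\rho,\vartheta,z)$. Let $\phi$ be a sum of three bumps from Lemma~\ref{univ}, with disjoint supports in $(\ell/2,\ell)$, such that $|\phi|<\theta_1$ and $|\phi'|<1$. Let $c_{s,\theta}(\rho)$ be the lift from $q(s)$ of the curve
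\[
\vartheta=\phi(\rho)+\theta,\qquad0\le\rho\le\ell .
\]
Since Lemma~\ref{univ} is uniform on compact sets, the bumps can be chosen so that every $c_{s,0}$ is a core over $[\ell/2,\ell]$. The vector $v=\partial_sc_{s,0}(\ell/2)$ satisfies $d\rho(v)=0$ and $dz(v)>0$.

Apply Lemma~\ref{finger} for each $s$, and cover $[0,1]$ by finitely many of the resulting neighbourhoods. We obtain constants $C\geq1$, $\delta_0>0$ and $\theta_0\in(0,\theta_1)$ such that the lemma applies to
\[
q_-=c_{s,\theta}(\ell/2),\qquad q_+=c_{s+\delta,\theta}(\ell/2)
\]
whenever $0<\delta<\delta_0$, $0\le s\le1-\delta$ and $0\le\theta\le\theta_0$.

Extend this finger to the axis along $c_{s,\theta}$ and $c_{s+\delta,\theta}$. The result is a rolling curve from $q(s)$ to $q(s+\delta)$. Extend its triangle by vertical segments in the half-plane $\vartheta=\theta$, which are nondegenerate by \eqref{mono}. We get an embedded triangle whose base is the segment $[s,s+\delta]$ of the axis. After increasing $C$, its points satisfy
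\begin{equation}\label{thin}
|\vartheta-\phi(\rho)-\theta|\le C\delta,\qquad |z-z(c_{s,\theta}(\rho))|\le C\delta .
\end{equation}
For small $\delta$ it lies in $\mathcal W$.

\emph{Disjointness.} Fix an integer $k>4C$. Then take $n$ large, with $2C/n<\theta_0/k$, and put $\delta=1/n$. For $0\le i<n$, use the finger with parameters
\[
s=\frac in,\qquad \theta=\frac{i\bmod k}{k}\,\theta_0,
\]
and let $\Delta_i$ be its triangle. Compare $\Delta_i$ and $\Delta_j$, with $i\neq j$, at a common radius $\rho>0$. If $i\not\equiv j\pmod k$, their parameters $\theta$ differ by at least $\theta_0/k>2C\delta$. If $i\equiv j\pmod k$, the two curves $c_{s,\theta}$ lift the same plane curve, so by \eqref{mono} their heights differ by at least $k\delta/2>2C\delta$. In both cases \eqref{thin} separates the triangles.

Thus the triangles meet each other and the knot only on the axis. Apply (K1) to them one at a time. The arc is replaced by the track of the concatenated fingers. No cusp is created, since consecutive fingers reach the axis in different half-planes. Each finger stays within $O(\ell)$ of its initial state, and $\ell$ is arbitrarily small.
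\end{proof}

\begin{corollary}\label{pw}
The loop $q$ of Theorem~\ref{main}\emph{(ii)} is a uniform limit of closed, regular, piecewise smooth rolling curves whose tracks are isotopic to $\pi\circ q$ in any given neighbourhood of it.
\end{corollary}

\begin{proof}
The form $\alpha$ has no zero on $\Oh$. After a small smooth perturbation of $q$, the function $f=\alpha(\dot q)$ therefore has only simple zeros $s_j$. Choose a vector field $\nu$ on $\Oh$ with $\alpha(\nu)=1$. Choose a function $\beta$ on $S^1$, smooth away from the $s_j$, that equals $\operatorname{sign}(f'(s_j))\,|s-s_j|$ near each $s_j$. The loop $q_\eps(s)=\exp(\eps\beta(s)\nu)(q(s))$ satisfies
\[
\alpha(\dot q_\eps)=f+\eps\beta'+O(\eps|\beta|).
\]
Near $s_j$ we have $\beta'=\operatorname{sign}f$. So, for small $\eps>0$, neither this function nor its one-sided limits vanish. By (K2), $\pi\circ q_\eps$ is isotopic to $\pi\circ q$. Cut $q_\eps$ into at least two smooth arcs and apply Proposition~\ref{brush} to them successively.
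\end{proof}

\subsection{Smoothing, Curvature and Framing}\label{ss:smooth}

Let $q$ be a closed, regular, piecewise smooth rolling curve whose track is a knot. The oriented bundle $\dr$ has a positive orthonormal frame $W_1,W_2$ near $q$. Write controls as complex functions $u=u_1+iu_2$. Then
\begin{equation}\label{kappa}
\kappa\,|u|=\frac d{dt}\arg u+\omega(\dot q),
\end{equation}
where $\omega$ is the connection form of the frame. Let $\|\omega\|$ be its supremum norm on a fixed compact neighbourhood of $q$.

We shall repeatedly \emph{close up} a perturbed control, as follows. The variations $uw$, with $w$ smooth and periodic, are dense in $L^1$. By regularity, there is a finite-dimensional real space of such $w$ on which the end point of the control $ue^w$ is a local diffeomorphism at $w=0$. Suppose that $\tilde u$ is $L^1$-close to $u$ and that $\tilde q_0$ is close to $q(0)$. The implicit function theorem then gives a $C^\infty$-small $w$ such that $\tilde ue^w$ defines a closed curve from $\tilde q_0$. This curve is again regular.

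\begin{lemma}\label{round}
The curve $q$ is a uniform limit of regular periodic rollings whose tracks are isotopic to that of $q$ by small isotopies. Their lengths and total curvatures converge to those of $q$, where the total curvature of $q$ includes the turning angles at its corners.
\end{lemma}

\begin{proof}
At unit speed $u=e^{i\theta}$, where $\theta$ has jumps in $(-\pi,\pi)$. Mollify $\theta$ and close up. Near each corner the new velocities stay in a sector of angle less than $\pi$, so (K2) applies. The convergence follows from \eqref{kappa}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
By Corollary~\ref{pw} and Lemma~\ref{round}, we may start from a regular periodic rolling with the required unframed track. Let $e^{i\theta}$ be its control and $T$ its period. Each modification below is arbitrarily small in the uniform topology.

\emph{Step 1: positive curvature between corners.} Add to $\theta$ the sawtooth function $(LT/n)\{nt/T\}$, where $\{\cdot\}$ is the fractional part and $L>\max|\theta'|+\|\omega\|+1$. Take $n$ large and close up. By (K2) the knot type is unchanged. The new curve turns slightly to the right at $n$ corners, and between them
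\begin{equation}\label{pos}
\frac d{dt}\arg u>|u|\,\|\omega\| .
\end{equation}
This inequality implies $\kappa>0$. The modulus of $u$ is smooth, and its argument is a smooth function plus a step function.

Take a corner as the initial point, move it slightly into the dense open set $\{\Pi\neq0\}$ of Proposition~\ref{spatial}(b), and close up. Doing this successively, we obtain $\Pi\ne0$ at all corners.

\emph{Step 2: curls.} Consider a corner at time $t_0$, with a right turn of angle $\beta\in(0,\pi)$. Choose adapted coordinates centred there, with $X,Y$ a positive orthonormal frame at the corner and $X$ the incoming direction.

In the plane, take a smooth unit speed curve that runs along the negative $x$-axis to the origin, goes counterclockwise around a convex region $D$, and leaves the origin along the ray of angle $-\beta$. The region $D$ lies in the sector of angles $[0,\pi-\beta]$. The curve has a single double point, which is transverse. Its tangent angle $\Theta$ is nondecreasing from $0$ to $2\pi-\beta$. By taking $D$ long and thin, its centroid can be placed in any given open subsector. We choose $D$ so that $\Pi$, viewed as a linear function on the plane, is nonzero at the centroid.

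In $\arg u$, replace the jump $-\beta$ at $t_0$ by $\Theta((t-t_0)/\eps)$. Do this at every corner and close up. The new curve is smooth and satisfies \eqref{pos} everywhere. Near the corner, the projection of its track to the $(x,y)$-plane, magnified by $1/\eps$, converges locally in $C^1$ to a dilate of the model curve. Outside the loop, its direction stays close to those of the two rays. Hence the projection has exactly one crossing near the corner.

By Lemma~\ref{height}, the heights of the two branches at this crossing differ by
\[
\eps^3\Big(c\int_D\Pi\;dx\,dy+o(1)\Big),
\]
where $c\neq0$ does not depend on $D$. This is nonzero for small $\eps$. The track is therefore embedded, and it has changed by a first Reidemeister move. Locally $Z$ gives the same framing as $\pm\partial_z$, so the framing has changed by the sign of the crossing. We now have a positive periodic rolling with the required unframed track.

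\emph{Step 3: the framing.} On any of the curls there is a time $t_0$ with $\Pi(\dot q(t_0))\ne0$. Add $\beta\{(t-t_0)/T\}$ to $\arg u$, with $\beta>0$ small, and close up. This creates one right corner, and it preserves \eqref{pos} and the framed knot type. The two edges of the sector $[0,\pi-\beta]$ are nearly opposite, so $\Pi$ takes both signs in the sector. Step 2 can therefore be carried out with a crossing of either sign. This changes the framing by $+1$ or $-1$, as we wish. Finitely many repetitions give the prescribed framing.
\end{proof}

\subsection{Short Tracks}\label{ss:short}

We now prove Theorem~\ref{main}(iii). Let $\Oh$ be a spatial orbit over $V\times\hV$, given by Proposition~\ref{spatial}(a). The submersion $\pi|_{\Oh}$ has a section over some small ball. Isotope $\mathcal K$ into that ball, lift it by the section, and apply item (ii). This proves (1).

For (2) we draw the whole knot close to one geodesic segment. The construction has some resemblance to Vassiliev's holonomic knots \cite{Va}, in that crossings are decided by a second derivative.

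Choose $q_0\in\Oh$ with $\Pi\ne0$, and a frame over it with $G_{23}\neq0$. Let $c_0(x)$ be the rolling along the geodesic with initial velocity $e_1$, and extend the frame by parallel transport. The Fermi coordinates $(x,y,z)\mapsto\exp(ye_2(x)+ze_3(x))$ are adapted near $c_0$. Take $a>0$ so small that $G_{23}\ne0$ on $[0,2a]$.

\begin{lemma}\label{jacobi}
Consider lifts of the graphs $y=\delta j(x)$ that depend smoothly on $\delta$ and reduce to $c_0$ at $\delta=0$. Write their heights as $z=\delta h(x)+O(\delta^2)$. Then
\begin{equation}\label{ode}
h''+G_{22}\,h=G_{23}\,j .
\end{equation}
Moreover, $h(x)$ and $h'(x)$ depend only on the first-order displacement of the state at $x$.
\end{lemma}

\begin{proof}
The track has variation field $je_2+he_3$. Let $\zeta$ be the covariant $\delta$-derivative of $Z$ at $\delta=0$. Since $Z$ is normal to the track and parallel along it,
\[
h'=-\hg(\zeta,e_1),\qquad \zeta'=\hat R(e_1,je_2+he_3)e_3,
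\]
where $\hat R$ is the curvature tensor. It remains to use
\[
\hg(\hat R(e_1,e_2)e_3,e_1)=-G_{23},\qquad \hg(\hat R(e_1,e_3)e_3,e_1)=G_{22}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(iii)(2)]
A knot of bridge number $b$ is a plat on $2b$ strands \cite{BZ}. It therefore has a diagram in the $(x,z)$-plane made of graphs $z=h_i(x)$ over $[0,a]$, for $1\le i\le2b$, with transverse crossings over $(0,a)$. We number the strands so that $h_{2i-1}$ meets $h_{2i}$ at $x=0$, and $h_{2i}$ meets $h_{2i+1}$ at $x=a$ for $i<b$. The remaining ends, those of $h_{2b}$ and $h_1$, are joined by a vertical segment in $x=a$ that meets no other strand.

Shape the diagram so that, at each point where two strands are joined, the difference of the two functions has a zero of order exactly $3$. Define $j_i$ from $h_i$ by \eqref{ode}. At such a junction, the difference of the corresponding functions $j_i$ then has a simple zero. At a crossing,
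\[
j_i-j_k=(h_i''-h_k'')/G_{23},
\]
and a local $C^1$-small change of $h_i$ gives this number either sign. Hence we can arrange that the curves $(x,j_i(x),h_i(x))$, together with the closing segment, form a knot of type $\mathcal K$ without cusps.

Choose $h_0$ vanishing near $0$ and equal to $h_1$ near $a$, and define $j_0$ by \eqref{ode}. Let $q_-(\delta)$ be the end point of the lift of $y=\delta j_0(x)$ from $q_0$. Starting from $q_-(\delta)$, lift the graphs of $\delta j_1,\dots,\delta j_{2b}$, alternately backwards and forwards. Call the final state $q_+(\delta)$.

By Lemma~\ref{jacobi} and uniqueness for \eqref{ode}, the $i$-th strand has height $\delta h_i+O(\delta^2)$ in the $C^1$ norm. After dividing $y$ and $z$ by $\delta$, the strands and the segment joining their free ends converge to the model knot. By (K2) they form a knot of type $\mathcal K$ for small $\delta$.

The vector $v=q_+'(0)-q_-'(0)$ has $dx(v)=0$ and $dz(v)=h_{2b}(a)-h_1(a)\neq0$. Take a core over $[a,2a]$, starting at $c_0(a)$, whose graph $\phi$ is a sum of three bumps from Lemma~\ref{univ}. Lemma~\ref{finger} joins $q_-(\delta)$ to $q_+(\delta)$ by a finger. Its triangle lies in $x\ge a$ and has the closing segment as its base. By (K1) we obtain a closed regular rolling curve with a track of type $\mathcal K$.

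Let $\delta\to0$. The $2b$ strands converge in $C^2$ to a geodesic segment, and the two sides of the finger converge in $C^2$ to the track of the core. The latter has total curvature $O(a+\int|\phi''|)$. The turning angles at $q_\pm(\delta)$ tend to $0$. There are $2b$ other corners, each with turning angle less than $\pi$. The length is thus $O(a)$, and the total curvature is at most
\[
2\pi b+O\Big(a+\int|\phi''|\Big)+o(1).
\]
Take $a$, then $\int|\phi''|$, then $\delta$ small, and apply Lemma~\ref{round}.
\end{proof}

\begin{remark}
The constant $2\pi b$ is optimal. Identify $\hV$ with $\R^3$, and consider a knot of length at most $\eps$ in a fixed compact subset. Its total curvature for the constant metric obtained by freezing $\hg$ at one of its points is at most $(1+C\eps)\int|\kappa|\,ds+C\eps$. By Milnor's theorem \cite{Mi}, this Euclidean total curvature is at least $2\pi b$. Hence $\int|\kappa|\,ds\ge2\pi b-O(\eps)$.
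\end{remark}

\section{Case of the Whole State Space}\label{s:gen}

We prove Theorem~\ref{main}(iv). The bundle $\pi:Q\to\hM$ has connected fibres, so every knot lifts to a loop in $Q$. This gives the last assertion of the item. The tangent space to an orbit of an analytic distribution equals $\Lie_q$ \cite{Na,Su}, which settles case (1). Case (2) is the following proposition.

\begin{proposition}
For each $(M,g)$, the distribution $\dr$ is bracket generating on all of $Q$ for a residual set of metrics $\hg$.
\end{proposition}

\begin{proof}
Suppose that $\dr$ is not bracket generating. Then some covector $\eta\ne0$ on $P$ annihilates the Lie algebra generated by $L_1,L_2,J$. It is determined by its components $\mu_i=\eta(R_i)$ and $\nu_i=\eta(\hB_i)$, for $1\le i\le3$. After a quarter turn along the flow of $J$ if necessary, $(\mu_1,\mu_2,\mu_3,\nu_2,\nu_3)$ is nonzero. We normalize it to lie in $S^4$.

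Carry $\eta$ along the flow of $L_1$, which is a rolling along geodesics. By \eqref{adj} and \eqref{str}, we have $\mu_2'=\nu_3$, $\mu_3'=-\nu_2$ and
\begin{equation}\label{mu}
\mu_1'=0,\qquad\mu_2''=-G_{2l}\mu_l,\qquad\mu_3''=-G_{3l}\mu_l .
\end{equation}
The functions $\eta([L_1,L_2])$ and $\eta(J)$ vanish to infinite order at $t=0$. By \eqref{br}, so does
\[
\psi(t)=G_{3l}\mu_l-K\mu_3 .
\]

Now define $\psi$ by this formula and \eqref{mu} for arbitrary data. The derivatives $\psi^{(i)}(0)$, for $1\le i\le14$, are smooth functions of the $16$-jet of $\hg$ at a point, an orthonormal frame at that point, an element of the frame bundle of $M$, and an element of $S^4$. They thus define a map $\Psi$ to $\R^{14}$ on a bundle with $10$-dimensional fibres over the space $\mathcal J$ of $16$-jets of metrics.

We claim that $\Psi$ is a submersion. In Fermi coordinates along the geodesic in $\hM$, vary $\hg$ by
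\[
f(x)\big(c_1\,y^2\,dx\,dz+c_2\,yz\,dx^2+c_3\,y^2\,dx^2\big).
\]
This tensor and its first derivatives vanish along the geodesic, so the geodesic and its parallel frame do not change. Each $G_{3l}$ changes by a fixed nonzero multiple of $c_lf$. Write $\mu(t)=t^r\mu^0+O(t^{r+1})$, with $\mu^0\ne0$ and $r\in\{0,1\}$. For $1\le i\le14$, vary $G_{3l}$ by $t^{i-r}\mu_l^0$. By \eqref{mu}, the variation of $\mu$ is $O(t^{i+2})$. The variation of $\psi$ is therefore $|\mu^0|^2t^i+O(t^{i+1})$. These variations give an invertible triangular matrix, which proves the claim.

Hence $\Psi^{-1}(0)$ is a manifold of dimension $\dim\mathcal J-4$. By Thom's transversality theorem \cite{GoGu}, for a residual set of metrics the jet map $\hM\to\mathcal J$ is transverse to the projection $\Psi^{-1}(0)\to\mathcal J$. Since $\dim\hM=3$, the two images are then disjoint, and no covector $\eta$ as above exists.
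\end{proof}

\begin{remark}
Non-constant curvature alone does not give all knots of a closed manifold. Let $\mathbb H^2/\Gamma$ be a closed non-orientable hyperbolic surface. Put $\hM=(\mathbb H^2\times\R/\mathbb Z)/\Gamma$, where the orientation-reversing elements act on the second factor by $t\mapsto-t$ and the others act trivially on it. This manifold is closed and orientable.

Suppose that the homotopy class of a periodic track projects to an orientation-reversing $\sigma\in\Gamma$, and lift the track to the product. The function $\hg(Z,\partial_t)$ is constant, a first integral already observed in \cite{MCKW}. It changes sign after one period, so it vanishes. The lifted track then stays in a totally geodesic surface $\lambda\times\R/\mathbb Z$ with normal $Z$, where $\lambda$ is a geodesic. Thus $\sigma$ preserves $\lambda$ and each of its sides. This is impossible, because a glide reflection preserves only its axis and exchanges the two sides of it. So this homotopy class contains no periodic track, for any $M$.
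\end{remark}

\section{Appendix}

Both lemmas are stated in adapted coordinates on a spatial orbit. The first is a variant, for graphs, of Sontag's universal nonsingular controls \cite{So}.

\begin{lemma}\label{univ}
Let $\mathcal C\subset\Oh$ be a compact set on which the coordinates are adapted, and let $\eps>0$. For all small $\lambda>0$ there is $\phi\in C_c^\infty(0,\lambda)$, with $\int|\phi''|<\eps$, such that the solution of $\dot q=X+\phi'(t)Y$ on $[0,\lambda]$ is regular for every initial point in $\mathcal C$.
\end{lemma}

\begin{proof}
Choose $k$ so that the brackets of $W_1=X$ and $W_2=Y$ of length at most $k$ span $T\Oh$ on $\mathcal C$. Let $\mathcal A$ be the free associative algebra on $\mathsf a_1,\mathsf a_2$, modulo the words of length at least $k$. For a scalar function $u$, solve
\[
\dot S=S\,(\mathsf a_1+u\,\mathsf a_2),\qquad S(0)=1
\]
in $\mathcal A$. The coefficient $S_w$ of a word $w$ is the corresponding iterated integral of $(1,u)$.

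We first choose $u$ so that the values of $S$ span $\mathcal A$. The products
\[
e^{t_1(\mathsf a_1+c_1\mathsf a_2)}\cdots e^{t_n(\mathsf a_1+c_n\mathsf a_2)},\qquad t_i>0,
\]
span $\mathcal A$, as one sees by differentiating at $t_1=\dots=t_n=0$. Since $S(t)$ is invertible, any piecewise constant $u$ can be prolonged until $S$ leaves a given proper subspace. After finitely many prolongations the values of $S$ span $\mathcal A$. One more prolongation makes $\int u=0$. The spanning property survives approximation in $L^1$, so we may take $u=\phi_*'$ with $\phi_*$ smooth and compactly supported. Rescaling time, or multiplying $u$ by a nonzero constant, multiplies each $S_w$ by a nonzero factor. We may therefore assume that $\phi_*\in C_c^\infty(0,1)$, that $\int|\phi_*''|<\eps$, and that the functions $S_w$, for $|w|<k$, are linearly independent on $[0,1]$.

Put $\phi(t)=\lambda\phi_*(t/\lambda)$. Suppose that a covector $\eta(t)$ with $|\eta(0)|=1$ is carried by the flow and annihilates $\dr$. Iterating \eqref{adj} gives, for $i=1,2$ and $0\le t\le1$,
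\[
0=\eta(\lambda t)(W_i)=\sum_{|w|<k}\lambda^{|w|}S_w(t)\,\eta(0)(\operatorname{ad}_wW_i)+O(\lambda^k),
\]
where $\operatorname{ad}_w=\operatorname{ad}_{W_{w_1}}\cdots\operatorname{ad}_{W_{w_n}}$. The error is uniform on $\mathcal C$. Linear independence yields $\eta(0)(\operatorname{ad}_wW_i)=O(\lambda)$ for all $|w|<k$. These brackets span $T\Oh$, so this is impossible for small $\lambda$.
\end{proof}

\begin{lemma}\label{height}
Centre the coordinates at $\pi(q)$, and put
\[
\Lambda(x,y)=x\;dz\big([X,[X,Y]]\big)(q)+y\;dz\big([Y,[X,Y]]\big)(q).
\]
Then $\Lambda(x,y)=c\,\Pi_q(xX+yY)$ for some $c\neq0$. Suppose that a plane loop of length at most $\eps$, based at the origin, goes counterclockwise around a region $D$. Along its lift from $q$, the coordinate $z$ changes by
\[
\int_D\Lambda\,dx\,dy+O(\eps^4),
\]
locally uniformly in $q$.
\end{lemma}

\begin{proof}
All brackets of $X$ and $Y$ of length at least $2$ are annihilated by $dx$ and $dy$. On such vectors $dz=\alpha/\hg(Z,\partial_z)$. The first assertion therefore follows from \eqref{Pi}, and we also get $dz([X,Y])=0$.

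Let $(x(t),y(t))$ be the loop, and lift its dilate by $\tau\in[0,1]$. Let $\eta$ be the covector $dz$ at the final state, carried back along this lift. At the final time we have $\eta([X,Y])=0$ and $x=y=0$. Hence \eqref{adj} gives
\[
\eta([X,Y])=\tau\Lambda(x,y)+O(\eps^2).
\]
By \eqref{var}, the $\tau$-derivative of the final height is
\[
\tau^2\oint\Lambda\,(x\,dy-y\,dx)+O(\eps^4).
\]
Integrate over $\tau\in[0,1]$ and use $d\big(\Lambda\,(x\,dy-y\,dx)\big)=3\Lambda\,dx\wedge dy$.
\end{proof}

\end{document}
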